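\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}[Lemma]{Corollary}
\newtheorem{Example}{Example}
\newcommand{\restate}[2]{\par\medskip\noindent\textbf{Theorem~\ref{#1}.} \emph{#2}\par\medskip}

\begin{document}

\title{Sparse Random Matrices as Deterministic Extractors for Independent Sources with Bounded Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sparse random binary matrix is known to extract almost all the entropy of a source that is fixed before the matrix is drawn. We show that, for several classes of sources, the source may be chosen afterwards. Let an $n\times m$ matrix have independent entries of density $p\le 1/2$, with $m/n$ bounded away from $0$ and $1$. Consider all independent sources whose bits have bias at most a constant $\beta<1$ and whose Shannon entropy exceeds $m$ by a suitable $o(n)$ margin. The worst statistical error over this class tends to zero in probability if and only if $(1-\beta^2)np-\ln m\to\infty$. For $p\ge\sqrt{(\ln n)/n}$, a margin of $O(\sqrt{n\ln n})$ gives expected worst error $1/n$. When $np$ is at least a large constant times $\ln n$, we obtain two further results. One matrix approaches the optimal worst-case rate on all hidden Markov sources whose bits have bias at most $\beta$ given the two neighboring states. With no bound on the biases, every independent source of entropy $m+\Omega(n)$ gives an almost uniform output once $O(1/p)$ source-dependent positions are removed. The matrices are not explicit.
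\end{abstract}

\begin{IEEEkeywords}
Randomness Extraction, Deterministic Extractors, Linear Transformations, Sparse Random Matrices.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{R}{andom} bits taken from a physical device are usually biased or correlated, and they must be processed before an algorithm or a cryptosystem can use them. At high bit rates this processing has to be very simple. A natural choice is to multiply the raw sequence $X\in\{0,1\}^n$ by an $n\times m$ binary matrix $M$ with few ones, and to output
$$Y=XM.$$
The error of the output is its statistical distance from the uniform distribution,
$$\rho(Y)=\frac12\sum_{y\in\{0,1\}^m}\big|P[Y=y]-2^{-m}\big|.$$

The earliest extraction methods, due to von Neumann \cite{vN}, Elias \cite{Elias} and Blum \cite{Blum}, assume a coin or a Markov chain whose parameters do not change. For a general known source, Vembu and Verd\'u \cite{VV} determined the best possible rate, which for independent bits is given by the Shannon entropy. For an unknown source of given min-entropy, a random hash function extracts nearly all of that entropy \cite{ILL}, provided that the source does not depend on the function. Deterministic extractors remove this proviso for restricted classes. For example, Kamp, Rao, Vadhan and Zuckerman \cite{KRVZ} extract almost all the min-entropy of independent bits, using functions that are neither linear nor sparse.

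Zhou and Bruck \cite{ZB} proposed matrices whose entries are independently $1$ with probability $p=\omega(\log n/n)$. Their main theorem says that for each independent source $X$, if $m=\Theta(n)$ and $m/H_{\min}(X)$ is bounded away from $1$ from below, then $\rho(XM)\to0$ in probability. They proved related results for hidden Markov and bit-fixing sources. Bogdanov and Guo \cite{BG}, improving on Bogdanov and Rosen \cite{BR}, obtained a more general result. When $m=\Theta(n)$, density $O(\log n/n)$ suffices for each source of min-entropy $m+\omega(1)$. They also gave lower bounds of the same order. Similar matrices are used in model counting \cite{MA}.

All these theorems on sparse matrices fix the source first, so they control $\sup_XE_M[\rho(XM)]$. In a generator, however, the matrix is wired in once. The biases of the input bits may then drift, or be set by an adversary who knows the matrix. The relevant quantity is
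$$E_M\Big[\sup_X\rho(XM)\Big].$$
A direct union bound does not control it. A given column vanishes with probability at least $4^{-np}$, so such a bound covers at most $4^{np}$ sources, while the number of bias patterns is exponential in $n$.

Our main result strengthens the theorem of Zhou and Bruck by moving the supremum inside the expectation. For $m/n$ bounded away from $0$ and $1$, one sparse random matrix extracts from \emph{all} independent sources with biases bounded away from $1$ and Shannon entropy at least $m+\Delta$, where $\Delta=o(n)$. We find the exact density at which this starts to hold, and we show that no linear map can do without a restriction on the biases. The method also gives simultaneous guarantees for large families of noisy sources and for hidden Markov sources with bounded conditional bias, and a weaker guarantee when bits may be fixed.

Section~\ref{sec:linear} develops the general tools. Section~\ref{sec:results} defines the source models and states the theorems. Sections~\ref{sec:indep}--\ref{sec:fix} contain the proofs for independent, noisy, hidden Markov and bit-fixing sources, in this order. Section~\ref{sec:concl} concludes.

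\section{Linear Transformations}
\label{sec:linear}

Throughout the paper, $\eta\in(0,\frac12)$ is a fixed constant and
$$\eta n\le m\le(1-\eta)n,\qquad 0<p\le\tfrac12,\qquad d=np.$$
The entries of $M$ are independently $1$ with probability $p$. The constants $C,c>0$, and those hidden in asymptotic notation, depend only on $\eta$ and on other parameters declared to be fixed. They may differ between statements. We always take $n$ sufficiently large.

The \emph{bias} of a bit $x$ is $|1-2P[x=1]|$. We write $h$ for the binary entropy function, $|v|$ for the weight of $v$, and $|v|_T$ for its weight on a set $T$ of positions. Entropies are in bits. For a function $\mu$ on binary vectors, let $\widehat\mu(v)=\sum_x\mu(x)(-1)^{x\cdot v}$. A source $X$ has distribution $P_X$, and we write $\widehat X$ for $\widehat{P_X}$. Thus $Y=XM$ satisfies $\widehat Y(u)=\widehat X(Mu^T)$. If $|u|=j$, the entries of $Mu^T$ are independently $1$ with probability
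\begin{equation}\label{eq:pj}
p_j=\tfrac12\big(1-(1-2p)^j\big)\ge\tfrac14\min(1,2jp).
\end{equation}

The error $\rho$ is convex in the distribution. It does not increase when we delete coordinates or add an independent vector. Define
$$\pi_X(k)=P\big[P_X(X)>2^{-k}\big].$$
Fewer than $2^k$ strings have probability above $2^{-k}$. Hence every function $f$ with $m'$ output bits satisfies
\begin{equation}\label{eq:converse}
\rho(f(X))\ge\pi_X(k)-2^{k-m'}.
\end{equation}
Finally, define $\gamma\in(0,\frac12)$ by $h(\gamma)=\eta/8$, and put
$$K=\ln\frac4\eta,\qquad \kappa(D)=\frac{pD}{\ln(6n/D)}.$$

The plan is to write a source as $X=Z+W$, where $Z$ carries almost all the entropy and $W$ is a weak independent noise. We ask only that $ZM$ have no very heavy values. This fails so rarely that a union bound over $Z$ is possible. The noise then removes the remaining nonuniformity, using properties of $M$ that do not depend on the source.

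We begin with a single column. The estimate is the H\"older argument of Bogdanov and Guo \cite{BG}.

\begin{Lemma}\label{lem:column}
Let $V\in\{0,1\}^n$ have min-entropy at least $D$, where $0<D\le n$, and let $v$ be a column of $M$. Then
$$E_v[\widehat V(v)]=E\big[(1-2p)^{|V|}\big]\le e^{-\kappa(D)}.$$
\end{Lemma}

\begin{proof}
The equality follows by averaging over $v$ first. Put $z=1-2p$ and $r=\ln(6n/D)/(2p)>1$, so that $nz^r\le D/6$. By Jensen's inequality,
$$\big(E[z^{|V|}]\big)^r\le2^{-D}(1+z^r)^n\le2^{-D}e^{D/6}\le e^{-D/2}.$$
Take $r$th roots.
\end{proof}

We say that $M$ is \emph{$(D,g)$-flat on $Z$} if, for all $y$,
\begin{equation}\label{eq:flat}
P\big[ZM=y,\ P_Z(Z)\le2^{-m-D}\big]\le2^{-m}e^{2g}.
\end{equation}
Let $\mathcal E$ be the event that no $x$ with $0<|x|\le\gamma n$ is orthogonal to all of the first $\lfloor m/2\rfloor$ columns of $M$.

\begin{Lemma}\label{lem:flat}
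Let $Z$ be any source, $0<D\le n$ and $g>0$.

(i) The probability that $M$ is not $(D,g)$-flat on $Z$ is at most
$$4^m\big(m^2\xi/g^2\big)^g,\qquad\text{where }\xi=e^{-\kappa(D)}.$$

(ii) The probability that $\mathcal E$ holds and $M$ is not $(D,g)$-flat on $Z$ obeys the same bound with
$$\xi=e^{-\kappa(m/2)}+2^{-D}+e^{-2\gamma d}.$$
\end{Lemma}

\begin{proof}
We may assume that $m^2\xi/g^2\le1$. Fix $y$ and reveal the columns in order. Let $A_j$ be the set of $z$ such that $P_Z(z)\le2^{-m-D}$ and $zM$ agrees with $y$ in the first $j$ positions. Put $R_j=2^jP[Z\in A_j]$. Then $R_0\le1$ and $R_j\le2R_{j-1}$. Call step $j$ \emph{bad} if
$$R_{j-1}\ge\tfrac12\quad\text{and}\quad R_j>(1+g/m)R_{j-1}.$$
The quantity $\max(R_j,1)$ grows by a factor of at most $2$ in a bad step, and at most $1+g/m$ in any other step. With $t$ bad steps we have $R_m\le2^te^g$. So a violation of (\ref{eq:flat}) at $y$ requires more than $g$ bad steps.

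Condition on the first $j-1$ columns and suppose $R_{j-1}\ge\frac12$. Let $Z'$ be $Z$ conditioned on $A_{j-1}$. Since $P[Z\in A_{j-1}]\ge2^{-j}$, its min-entropy is at least $m+D-j\ge D$. The same bound holds for the sum $V$ of two independent copies of $Z'$. If $v$ is the $j$th column, then
$$R_j/R_{j-1}=1\pm\widehat{Z'}(v),\qquad\widehat{Z'}(v)^2=\widehat V(v).$$
By Lemma~\ref{lem:column} and Markov's inequality, step $j$ is bad with conditional probability at most $m^2\xi/g^2$. Any prescribed $\lceil g\rceil$ steps are therefore all bad with probability at most $(m^2\xi/g^2)^g$. There are at most $2^m$ sets of steps and $2^m$ vectors $y$. This proves (i).

For (ii), declare the steps $j>\lfloor m/2\rfloor$ not bad when $\mathcal E$ fails. For $j\le\lfloor m/2\rfloor$, the min-entropy of $V$ is at least $m/2$, so $E_v[\widehat V(v)]\le e^{-\kappa(m/2)}$. For larger $j$, the vector $V$ is orthogonal to the first $\lfloor m/2\rfloor$ columns. On $\mathcal E$ it is thus either zero or of weight above $\gamma n$, and
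$$E\big[(1-2p)^{|V|}\big]\le2^{-D}+e^{-2\gamma d}.$$
The rest of the argument is the same.
\end{proof}

When $D$ and $g$ are proportional to $n$ and $d$ is large, the bound in (i) is $e^{-\Omega(nd)}$. This is what allows exponentially many sources.

We next collect the properties that concern only the matrix. They follow from first-moment calculations of the kind introduced by Gallager \cite{Gallager}. Let
$$L=\{u\in\{0,1\}^m:\ 1\le|u|\le K/p\}.$$
We say that $M$ is \emph{spread on $T$} if $|Mu^T|_T>\gamma n$ for all nonzero $u\notin L$. For $0<\sigma<1$, put
$$S_\sigma=\sum_{u\in L}(1-\sigma)^{2|Mu^T|_T}.$$

\begin{Lemma}\label{lem:matrix}
Let $T$ be a fixed set of at least $m+\eta n$ positions.

(i) $M$ is spread on $T$ with probability at least $1-2^{-\eta n/2}$.

(ii) If $\sigma\eta d\ge16K\ln n$, then $E[S_\sigma]\le e^{-\sigma\eta d/(8K)}$.

(iii) If $d\ge C\ln n$, then $P[\mathcal E]\ge1-e^{-cd}$.
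\end{Lemma}

\begin{proof}
(i) If $|u|>K/p$, the entries of $Mu^T$ have bias at most $e^{-2K}=\eta^2/16$. Each pattern on $T$ then has probability at most $2^{-|T|+\eta n/4}$. At most $2^{\eta n/8}$ patterns have weight at most $\gamma n$. Sum over these patterns and over the at most $2^m$ vectors $u$.

(ii) For $j\le K/p$, (\ref{eq:pj}) gives $p_j\ge jp/(4K)$. Hence
$$E[S_\sigma]\le\sum_{1\le j\le K/p}n^je^{-\sigma p_j|T|}\le\sum_{j\ge1}\big(ne^{-\sigma\eta d/(4K)}\big)^j.$$
The claim follows because $e^{\sigma\eta d/(8K)}\ge n^2$.

(iii) The failure probability is at most
$$\sum_{1\le j\le\gamma n}\binom nje^{-\lfloor m/2\rfloor p_j}.$$
By (\ref{eq:pj}), a term with $2jp\le1$ is at most $(ne^{-\eta d/5})^j$. The other terms sum to at most $2^{\eta n/8}e^{-\lfloor m/2\rfloor/4}=e^{-\Omega(n)}$.
\end{proof}

Call $W\in\{0,1\}^n$ a \emph{$(T,\sigma)$-noise} if
$$|\widehat W(v)|\le(1-\sigma)^{|v|_T}\quad\text{for all }v.$$
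An example is a vector of independent bits whose biases on $T$ are at most $1-\sigma$. The next lemma truncates a distribution and then contracts it in $\ell_2$. This device is familiar from mixing times; see, for instance, Salez \cite{Salez}. Here the frequencies in $L$ contract slowly and must be kept apart.

\begin{Lemma}\label{lem:smooth}
Let $X=Z+W$, where $W$ is a $(T,\sigma)$-noise independent of $Z$. Suppose that $M$ is spread on $T$ and $(D,g)$-flat on $Z$, and put $\epsilon=\pi_Z(m+D)$. Then
$$2\rho(XM)\le2\epsilon+e^{g-\sigma\gamma n}+\Gamma,$$
where $\Gamma$ satisfies both
\begin{align}
\Gamma&\le\sqrt{S_\sigma},\label{eq:G1}\\
\Gamma&\le\Big(\sum_{u\in L}\widehat X(Mu^T)^2\Big)^{1/2}+\epsilon\sqrt{|L|}.\label{eq:G2}
\end{align}
\end{Lemma}

\begin{proof}
Let $\mu(y)$ be the left side of (\ref{eq:flat}). Then $P_{ZM}-\mu$ is nonnegative and has total mass $\epsilon$. Let
$$F=\mu*P_{WM}-(1-\epsilon)2^{-m},$$
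where $*$ denotes convolution. We have $2\rho(XM)\le2\epsilon+\|F\|_1$ and $\widehat F(0)=0$. By the Cauchy--Schwarz inequality and Parseval's identity,
$$\|F\|_1^2\le\sum_{u\ne0}\widehat\mu(u)^2\,\widehat W(Mu^T)^2.$$
Flatness gives $\sum_u\widehat\mu(u)^2=2^m\sum_y\mu(y)^2\le e^{2g}$. Since $M$ is spread, the terms with $u\notin L$ contribute at most $e^{2g-2\sigma\gamma n}$.

Let $\Gamma^2$ be the contribution of $L$. The bound $|\widehat\mu(u)|\le1$ gives (\ref{eq:G1}). We also have $|\widehat\mu(u)-\widehat Z(Mu^T)|\le\epsilon$ and $\widehat X=\widehat Z\,\widehat W$. Hence $|\widehat\mu(u)\widehat W(Mu^T)|\le|\widehat X(Mu^T)|+\epsilon$, which gives (\ref{eq:G2}).
\end{proof}

Two lines of earlier work on linear maps are related to these lemmas. Lacharme \cite{Lac}, Zhou and Bruck \cite[Theorem 2]{ZB}, and Sk\'orski, Soto and G\"unl\"u \cite{SSG} bound the error through the weights of the code generated by the columns. Their bounds do hold for all independent sources of bias at most $\beta$ at once. Because they include the source in which every bit has bias $\beta$, they cannot give asymptotically more than $nh(\frac{1-\beta}2)$ bits, however much entropy the actual source has.

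Lemma~\ref{lem:flat} is a statement about the maximum load of linear hashing, which was studied for dense matrices in \cite{ADMPT,DD,JKZ}. Those papers seek loads comparable to those of a random function. We accept a much larger load in return for sparsity and a very small failure probability. Analyzing a sparse hash one output bit at a time is an idea of Bogdanov and Rosen \cite{BR}.

\section{Source Models and Main Results}
\label{sec:results}

The conventions at the start of Section~\ref{sec:linear} apply to every theorem. In particular, $\eta n\le m\le(1-\eta)n$ and $d=np$.

\subsection{Independent Sources}

A \emph{profile} is a vector $b\in[0,1]^n$, fixed before the matrix is drawn. It is \emph{admissible} if at least $m+\eta n$ of its entries are at most $1-\eta$. The other entries may equal $1$. Let $\mathcal I(b,k)$ be the class of all sources $X=x_1\dots x_n$ with independent bits such that each $x_i$ has bias at most $b_i$ and $H(X)\ge k$. Given a margin $\Delta$, define
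\begin{align*}
\rho^*(M)&=\sup_{X\in\mathcal I(b,\,m+\Delta)}\rho(XM),\\
\Lambda&=m\exp\Big(-p\sum_{i=1}^n(1-b_i^2)\Big).
\end{align*}

\begin{Theorem}\label{thm:main}
Let $b$ be admissible and $0<\Delta\le\eta n/2$.

(a) If $\Delta\ge Cn(\ln d)/\sqrt d$, then
$$E[\rho^*(M)]\le\sqrt\Lambda+e^{-c\Delta^2/n}.$$

(b) If $\Lambda$ is at least a fixed positive constant, then with probability at least $1-e^{-\Lambda/8}$,
$$\rho^*(M)\ge1-e^{-\min(\Lambda,\ln n)/64}.$$
\end{Theorem}

Since $\Lambda\le1$ implies $d\ge\ln m$, the two parts give an exact threshold.

\begin{Corollary}\label{cor:threshold}
Let $b$ be admissible and
$$Cn(\ln\ln n)/\sqrt{\ln n}\le\Delta\le\eta n/2.$$
Then $\rho^*(M)\to0$ in probability if and only if
$$p\sum_{i=1}^n(1-b_i^2)-\ln m\to\infty.$$
If this expression tends to $-\infty$, then $\rho^*(M)\to1$ in probability.
\end{Corollary}

This contains the main theorem of \cite{ZB}, whose proof also takes $m=\Theta(n)$. Indeed, suppose that $H_{\min}(X)\ge m+2an$ for a constant $a>0$. Then $H(X)\ge m+2an$, so at least $m+an$ bits have entropy at least $a$. The biases of $X$ itself thus form an admissible profile for a small enough $\eta$, and $p=\omega(\log n/n)$ gives $\Lambda\to0$.

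\begin{Example}
Suppose we know only that the bits are independent, that $0.005\le P[x_i=1]\le0.995$ for each $i$, and that $H(X)\ge0.9n$. A guarantee based on the largest allowed bias yields at most about $h(0.005)n\approx0.045n$ bits. By Corollary~\ref{cor:threshold}, one matrix with $O(n\log n)$ ones extracts $(0.9-o(1))n$ bits from every such source.
\end{Example}

At higher densities the margin can be reduced further.

\begin{Theorem}\label{thm:loss}
Let $b$ be admissible and
$$C\Big(\frac{\ln n}p+\sqrt{n\ln n}\Big)\le\Delta\le\frac{\eta n}2.$$
Then $E[\rho^*(M)]\le e^{-cp\Delta}+e^{-c\Delta^2/n}$.
\end{Theorem}

For $p\ge\sqrt{(\ln n)/n}$, this gives expected error $1/n$ with $\Delta=O(\sqrt{n\ln n})$. That order is needed even for an arbitrary function and one known coin of fixed bias in $(0,1)$. For such a coin, the binomial tail gives $\pi_X(H(X)-t)\ge e^{-O(1+t^2/n)}$ when $0\le t=o(n)$, and we apply (\ref{eq:converse}) with $k=m-\log_2n$.

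\subsection{Noisy Sources}

A noisy source has the form $Z+W$, where $Z$ may have arbitrary dependencies and $W$ is independent noise. Both may be chosen after the matrix, as long as $Z$ belongs to a family fixed in advance.

\begin{Theorem}\label{thm:noisy}
Let $d\ge C\ln n$. Fix a set $T$ of at least $m+\eta n$ positions and a family $\mathcal F$ of at most $e^{cnd}$ sources. With probability at least $1-e^{-cd}$,
$$\rho((Z+W)M)\le\pi_Z(m+\eta n)+e^{-cd}$$
for every $Z\in\mathcal F$ and every $(T,\eta)$-noise $W$ independent of $Z$.
\end{Theorem}

The constants do not depend on $T$ or $\mathcal F$. The first term vanishes when $H_{\min}(Z)\ge m+\eta n$.

\subsection{Hidden Markov Sources}

Let $\theta_1,\dots,\theta_n$ be a Markov chain, not necessarily homogeneous, on a standard Borel space such as a finite set or $\mathbb R$. Let $x_i$ be a binary function of $\theta_i$. We call $X$ a \emph{hidden Markov source with bias at most $\beta$} if, for $1<i<n$, the bit $x_i$ almost surely has bias at most $\beta$ given $(\theta_{i-1},\theta_{i+1})$. This is the model of \cite{ZB}, with the Markov property of the states made explicit.

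\begin{Theorem}\label{thm:hmm}
Fix $\beta\in[0,1)$ and an integer $Q\ge1$, and let $d\ge C\ln n$. With probability at least $1-e^{-cd}$, the following hold for all hidden Markov sources $X$ with bias at most $\beta$.

(a) If $m\le\big(h(\frac{1-\beta}2)-\eta\big)n$, then $\rho(XM)\le e^{-cd}$.

(b) If each $\theta_i$ takes at most $Q$ values, then
$$\rho(XM)\le\rho(f(X))+e^{-cd}$$
for every function $f$ with at least $m+2\eta n$ output bits.
\end{Theorem}

Part (a) places no bound on the number of states. The rate $h(\frac{1-\beta}2)$ is optimal, because the class contains independent bits of bias $\beta$. The rate in \cite{ZB} is $\log_2\frac2{1+\sqrt\beta}$. At $\beta=0.1$ these rates are $0.993$ and $0.604$. Part (b) says that, up to $2\eta n$ output bits, the fixed matrix does as well on each finite-state source as an extractor designed for that source.

\subsection{Bit-Fixing Sources}

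If bits may be fixed anywhere, no linear map extracts nearly all the entropy (Lemma~\ref{lem:impossible}). Nevertheless, few output positions are affected.

\begin{Theorem}\label{thm:fix}
Let $d\ge C\ln n$. Each of the following holds with probability at least $1-e^{-cd}$.

(a) Let $\mathcal F$ be a finite family, chosen in advance, of sources of min-entropy at least $m+\eta n$. For every $X\in\mathcal F$, one can delete at most $C(\ln|\mathcal F|)/d$ positions of $XM$ so that the rest has error at most $e^{-cd}$.

(b) For every independent source $X$ with $H(X)\ge m+\eta n$, the same error is reached by deleting at most $C/p$ positions.
\end{Theorem}

Part (b) covers all oblivious bit-fixing sources with at least $m+\eta n$ random bits. For $p\to0$ and $m\le(1-2\eta)n$, the order $1/p$ is optimal, even among nonlinear maps of the same sparsity (Lemma~\ref{lem:impossible}).

\subsection{Comments}

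The deleted positions in Theorem~\ref{thm:fix} depend on the source, so that theorem gives a condenser rather than an extractor. For a single source fixed in advance, the result of \cite{BG} needs no independence and has a smaller margin than ours. The gain in this paper is that the source may depend on the matrix.

\section{Independent Sources}
\label{sec:indep}

In this section $T=\{i:b_i\le1-\eta\}$ and
$$s=\sum_{i=1}^n(1-b_i^2),\qquad B(v)=\prod_{i:\,v_i=1}b_i.$$
Thus $\Lambda=me^{-ps}$, and admissibility gives $\eta^2n\le s\le n$. We first split every independent source into a member of a finite family and a noise.

\begin{Lemma}\label{lem:round}
Let $0<\Delta\le n$ and $\delta=\Delta/n$. Let $N\ge2$ be an integer with $h(1/N)\le\delta/8$. There is a family $\mathcal G$ of at most $N^n$ sources with the following properties.

(i) Every $Z\in\mathcal G$ satisfies $\pi_Z(m+\Delta/2)\le e^{-\Delta^2/(96n)}$.

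(ii) Every independent source $X$ with $H(X)\ge m+\Delta$ is distributed as $Z+W$, with $Z\in\mathcal G$ and $W$ independent of $Z$. If the biases of $X$ on $T$ are at most $1-\eta$, then $W$ is a $(T,\eta\delta/8)$-noise.
\end{Lemma}

\begin{proof}
Let $\mathcal G$ consist of the independent sources $Z$ with $H(Z)\ge m+3\Delta/4$ for which each $P[z_i=1]$ is a multiple of $1/N$ in $[0,\frac12)$.

(i) The variables $\iota_i=-\log_2P_{z_i}(z_i)$ are independent and nonnegative. Also $E[\iota_i^2]\le3$, since $q\log_2^2q<\frac32$ on $(0,1]$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
$$E[e^{-\lambda\iota_i}]\le e^{-\lambda E[\iota_i]+3\lambda^2/2}\qquad(\lambda\ge0).$$
With $\lambda=t/(3n)$ we get $P[\sum_i\iota_i\le H(Z)-t]\le e^{-t^2/(6n)}$. Take $t=\Delta/4$.

(ii) Let $q_i=\min(P[x_i=0],P[x_i=1])$. Define $Z$ by
$$P[z_i=1]=q_i'=\frac{\lfloor N(1-\delta/8)q_i\rfloor}N.$$
Since $h$ is concave with $h(0)=0$, and increasing on $[0,\frac12]$,
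$$h(q_i')+h(1/N)\ge h\big((1-\delta/8)q_i\big)\ge h(q_i)-\delta/8.$$
Hence $H(Z)\ge H(X)-\Delta/4$ and $Z\in\mathcal G$. Let $W$ have independent bits with
$$E[(-1)^{w_i}]=\frac{E[(-1)^{x_i}]}{1-2q_i'}.$$
The absolute value of this ratio is
$$\frac{1-2q_i}{1-2q_i'}\le1-2(q_i-q_i')\le1-\frac{\delta q_i}4.$$
So $W$ exists, and $Z+W$ has the distribution of $X$. Finally, a bias of at most $1-\eta$ means that $q_i\ge\eta/2$.
\end{proof}

Near the threshold density, this noise is too weak for (\ref{eq:G1}) to be useful. We use (\ref{eq:G2}) instead. For every source in the class, the sum there is at most
$$S=\sum_{u\in L}B(Mu^T)^2,$$
which does not depend on the source. Note also that, for large $d$,
\begin{equation}\label{eq:L}
\ln|L|\le nh(K/d)=O\big(n(\ln d)/d\big).
\end{equation}

\begin{Lemma}\label{lem:S}
If $b$ is admissible and $\Lambda\le1$, then
$$E[S]\le3\Lambda+e^{-\eta^2n/7}.$$
\end{Lemma}

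\begin{proof}
We have $d\ge ps\ge\ln m$. For $|u|=j$,
$$E[B(Mu^T)^2]=\prod_{i=1}^n\big(1-p_j(1-b_i^2)\big)\le e^{-sp_j}.$$
If $j>1/(4p)$, then $p_j\ge(1-e^{-1/2})/2>1/6$. By (\ref{eq:L}), these vectors contribute at most $|L|e^{-s/6}\le e^{-\eta^2n/7}$.

Put $a_j=\binom mje^{-sp_j}$, so that $a_1=\Lambda$. It remains to show that $a_{j+1}/a_j\le2/3$ for $1\le j\le1/(4p)$. Since $p_{j+1}-p_j=p(1-2p)^j\ge p(1-2jp)$,
$$\frac{a_{j+1}}{a_j}\le\frac m{j+1}\,e^{-ps(1-2jp)},\qquad 2jp\le\frac12.$$
If $ps\ge2\ln m$, the ratio is at most $1/2$. Otherwise $p=O((\ln n)/n)$, and $ps\ge\ln m$ bounds the ratio by $m^{2jp}/(j+1)$. This is at most $\frac12+o(1)$ for $j\le n^{2/3}$, and at most $m^{1/2}n^{-2/3}$ for larger $j$.
\end{proof}

\restate{thm:main}{Let $b$ be admissible and $0<\Delta\le\eta n/2$. (a) If $\Delta\ge Cn(\ln d)/\sqrt d$, then $E[\rho^*(M)]\le\sqrt\Lambda+e^{-c\Delta^2/n}$. (b) If $\Lambda$ is at least a fixed positive constant, then $\rho^*(M)\ge1-e^{-\min(\Lambda,\ln n)/64}$ with probability at least $1-e^{-\Lambda/8}$.}

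\begin{proof}[Proof of (a)]
We may assume $\Lambda\le1$, so that $d\ge\ln m$. Set $\delta=\Delta/n$, $\alpha=\eta\gamma/16$ and
\begin{equation}\label{eq:param}
D=\Delta/2,\qquad g=\alpha\Delta,\qquad\sigma=\eta\delta/8.
\end{equation}
Then $g-\sigma\gamma n=-\alpha\Delta$. Apply Lemma~\ref{lem:round} with $N=\lfloor d\rfloor$, which is allowed because $h(1/N)=O((\ln d)/d)=o(\delta)$. We obtain $|\mathcal G|\le d^n$.

Since $12/\delta\le\sqrt d$, we have
$$\kappa(D)=\frac{d\delta}{2\ln(12/\delta)}\ge\frac{d\delta}{\ln d}\ge C\sqrt d.$$
In particular, $m^2/g^2\le d/\alpha^2\le e^{\kappa(D)/2}$. If $C^2\ge6/\alpha$, then
$$\frac{g\,\kappa(D)}2\ge\frac{\alpha nd\delta^2}{2\ln d}\ge3n\ln d.$$
By Lemma~\ref{lem:flat}(i), $M$ is $(D,g)$-flat on every member of $\mathcal G$, except with probability at most $d^n4^nd^{-3n}\le2^{-n}$. By Lemma~\ref{lem:matrix}(i), it is spread on $T$, except with probability at most $2^{-\eta n/2}$.

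Suppose that both properties hold. Split an arbitrary $X\in\mathcal I(b,m+\Delta)$ by Lemma~\ref{lem:round}, and apply Lemma~\ref{lem:smooth} with (\ref{eq:G2}). The resulting bound does not depend on $X$, so
$$2\rho^*(M)\le\big(2+\sqrt{|L|}\big)e^{-\Delta^2/(96n)}+e^{-\alpha\Delta}+\sqrt S.$$
We have $\Delta^2/n\ge C^2n(\ln d)^2/d\to\infty$, and (\ref{eq:L}) gives $\ln|L|=o(\Delta^2/n)$. Lemma~\ref{lem:S} gives $E[\sqrt S]\le\sqrt{3\Lambda}+e^{-\eta^2n/14}$. Take expectations and add the two failure probabilities. Since $\Delta^2/n\le\Delta\le n$, all terms other than $\frac12\sqrt{3\Lambda}$ sum to at most $e^{-c\Delta^2/n}$.
\end{proof}

\begin{proof}[Proof of (b)]
We find a few disjoint columns that the adversary can bias at a negligible cost in entropy. Here $e^{ps}=m/\Lambda=O(n)$, so $d=O(\ln n)$. For a random column $v$, write $B=B(v)$. Then
$$E[B^2]=e^{-ps+O(np^2)}=(1+o(1))\Lambda/m.$$
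Since $2(1-b_i)=(1-b_i^2)+(1-b_i)^2$ and $\sum_i(1-b_i)^2\ge\eta^3n\ge\eta^3s$, we also have $E[B]\le e^{-(1+\eta^3)ps/2}$. With $\tau=n^{-1/2+\eta^3/4}$, this gives
\begin{equation}\label{eq:small}
E\big[B^2\,1_{B<\tau}\big]\le\tau E[B]=O(n^{-\eta^3/4})\,\Lambda/m.
\end{equation}
A binomial tail bound gives
\begin{equation}\label{eq:heavy}
P\big[|v|>\ln^2n\big]=o(1/n)=o(\Lambda/m).
\end{equation}
For every position $i$,
\begin{equation}\label{eq:hit}
E\big[B^2\,1_{v_i=1}\big]=\frac{pb_i^2}{1-p+pb_i^2}E[B^2]\le pE[B^2].
\end{equation}

Put $\lambda=\min(\Lambda,\ln n)/8$ and scan the columns in order. Accept a column if $B\ge\tau$, its weight is at most $\ln^2n$, and its support avoids the union $A$ of the supports accepted earlier. Stop when the sum of $B^2$ over the accepted columns reaches $\lambda$. At all times,
$$|A|\le(\lambda\tau^{-2}+1)\ln^2n=o(n/\ln n),$$
and so $p|A|=o(1)$.

Let $G_j\in[0,1]$ be the increase of the sum at step $j$, and set $G_j=1$ for steps after stopping. By (\ref{eq:small})--(\ref{eq:hit}), the mean of $G_j$ given the earlier columns is at least $\Lambda/(2m)$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we get $E[e^{-\sum_jG_j}]\le e^{-\Lambda/4}$. The sum therefore fails to reach $\lambda$ with probability at most $e^{\lambda-\Lambda/4}\le e^{-\Lambda/8}$.

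Suppose that it reaches $\lambda$. Give $x_i$ bias $b_i$ for $i\in A$, and bias $0$ elsewhere. Then $H(X)\ge n-|A|\ge m+\Delta$, so $X$ is in the class. The accepted columns produce independent output bits, whose biases $B_j$ satisfy $\sum_jB_j^2\ge\lambda$. Let $P'$ be the joint distribution of these bits, and let $U$ be uniform on the same set. Then
\begin{align*}
1-\rho(XM)&\le\sum_y\min\big(P'(y),U(y)\big)\\
&\le\sum_y\sqrt{P'(y)U(y)}\\
&=\prod_j\frac{\sqrt{1+B_j}+\sqrt{1-B_j}}2\le e^{-\lambda/8},
\end{align*}
because the $j$th factor is at most $1-B_j^2/8$.
\end{proof}

The smaller margin of the next theorem comes from the second part of Lemma~\ref{lem:flat}.

\restate{thm:loss}{Let $b$ be admissible and $C((\ln n)/p+\sqrt{n\ln n})\le\Delta\le\eta n/2$. Then $E[\rho^*(M)]\le e^{-cp\Delta}+e^{-c\Delta^2/n}$.}

\begin{proof}
Keep the parameters (\ref{eq:param}), and apply Lemma~\ref{lem:round} with $N=n$. Put $t=\min(d,\Delta)$. For $C\ge1$, the hypothesis gives
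$$t\ge C\ln n,\qquad t\Delta\ge Cn\ln n.$$
In Lemma~\ref{lem:flat}(ii) we have $\xi\le3e^{-c_1t}$, where $c_1>0$ depends only on $\eta$. For large $C$, it follows that $m^2\xi/g^2\le e^{-c_1t/2}$. The probability that $\mathcal E$ holds and flatness fails on some member of $\mathcal G$ is then at most
$$n^n4^ne^{-c_1\alpha t\Delta/2}\le2^{-n}.$$
By Lemma~\ref{lem:matrix}, $\mathcal E$ holds and $M$ is spread on $T$, except with probability $e^{-\Omega(d)}$. Outside these exceptional events, Lemma~\ref{lem:smooth} with (\ref{eq:G1}) gives
$$2\rho^*(M)\le2e^{-\Delta^2/(96n)}+e^{-\alpha\Delta}+\sqrt{S_\sigma}.$$
Since $\sigma d=\eta p\Delta/8$ and $p\Delta\ge C\ln n$, Lemma~\ref{lem:matrix}(ii) gives $E[S_\sigma]\le e^{-\Omega(p\Delta)}$. Take expectations and use $p\Delta\le\min(d,\Delta)$.
\end{proof}

\section{Noisy Sources}
\label{sec:noisy}

Here the splitting of the source is given, and the lemmas of Section~\ref{sec:linear} apply directly.

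\restate{thm:noisy}{Let $d\ge C\ln n$, $|T|\ge m+\eta n$ and $|\mathcal F|\le e^{cnd}$. With probability at least $1-e^{-cd}$, we have $\rho((Z+W)M)\le\pi_Z(m+\eta n)+e^{-cd}$ for every $Z\in\mathcal F$ and every $(T,\eta)$-noise $W$ independent of $Z$.}

\begin{proof}
Take $D=\eta n$, $\sigma=\eta$ and $g=\eta\gamma n/2$. Then $\kappa(D)=\eta d/\ln(6/\eta)$ and $m/g=O(1)$. By Lemma~\ref{lem:flat}(i), flatness fails on a given source with probability at most $e^{-c_1nd}$, where $c_1>0$ depends only on $\eta$. If $c\le c_1/2$, flatness holds on all of $\mathcal F$ except with probability at most $e^{-c_1nd/2}$.

By Lemma~\ref{lem:matrix} and Markov's inequality, $M$ is spread on $T$ and $S_\sigma\le e^{-\Omega(d)}$, except with probability $e^{-\Omega(d)}$. The conclusion follows from Lemma~\ref{lem:smooth} with (\ref{eq:G1}).
\end{proof}

\section{Hidden Markov Sources}
\label{sec:hmm}

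We condition on the states at widely spaced times. What remains is a product of short blocks, and such products can be discretized without reference to the state space.

Choose a constant $\ell$ so large that the set $I$, consisting of $n$ and of the positions $1,1+\ell,1+2\ell,\dots$ up to $n$, satisfies
$$|I|\log_2(2Q)\le\eta n/4.$$
Its complement $T$ has at least $m+3\eta n/4$ elements. The maximal intervals in $T$ have length less than $\ell$, and we call them \emph{blocks}. A source is \emph{regular} if its bits in $I$ are constant, its blocks are independent, and a block of length $r$ takes each value with probability at least $(1-\beta)^\ell2^{-r}$.

\begin{Lemma}\label{lem:regular}
Let $d\ge C\ln n$. With probability at least $1-e^{-cd}$, every regular source $X$ with $H(X)\ge m+\eta n/4$ satisfies $\rho(XM)\le e^{-cd}$.
\end{Lemma}

\begin{proof}
Adding a constant vector does not change the error, so assume that the bits in $I$ are zero. Take a constant $0<\sigma\le(1-\beta)^\ell/2$ and a constant integer $N$. The distribution $P_0$ of a block can be written as
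$$P_0=(1-\sigma)P_1+\sigma U,$$
where $U$ is uniform and $P_1$ is a distribution. Thus the block is the sum of a sample from $P_1$ and an independent vector that is uniform with probability $\sigma$ and zero otherwise.

The distributions $P_2$ with $\lfloor NP_1\rfloor\le NP_2\le\lceil NP_1\rceil$ pointwise form a polytope containing $P_1$. At a vertex, at most one coordinate is not at a bound. The coordinates sum to $1$, so all of them are multiples of $1/N$. Hence $P_1$ is a mixture of distributions with values in $\frac1N\mathbb Z$, each within $\sigma+1/N$ of $P_0$ pointwise. By uniform continuity of entropy, we can fix $\sigma$ and $N$ so that each of these has entropy at least $H(P_0)-\eta/8$.

Let $\mathcal F$ be the family of sources $Z$ that vanish on $I$, have independent blocks with probabilities in $\frac1N\mathbb Z$, and satisfy $H(Z)\ge m+\eta n/8$. Then
$$|\mathcal F|\le(N+1)^{2^\ell n}=e^{O(n)}.$$
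We have shown that $X$ is a mixture of sources $Z+W$, where $Z\in\mathcal F$ and $W$ is the blockwise noise described above. A vector $v$ meets at least $|v|_T/\ell$ blocks, so
$$0\le\widehat W(v)\le(1-\sigma)^{|v|_T/\ell}\le(1-\sigma/\ell)^{|v|_T}.$$
The variable $-\log_2P_Z(Z)$ is a sum of at most $n$ independent terms in $[0,\log_2N]$. Hoeffding's inequality gives $\pi_Z(m+\eta n/16)\le e^{-\Omega(n)}$. Apply Theorem~\ref{thm:noisy} with $\min(\eta/16,\sigma/\ell)$ in place of $\eta$, and use the convexity of $\rho$.
\end{proof}

\restate{thm:hmm}{Fix $\beta\in[0,1)$ and $Q\ge1$, and let $d\ge C\ln n$. With probability at least $1-e^{-cd}$, every hidden Markov source $X$ with bias at most $\beta$ satisfies the following. (a) If $m\le(h(\frac{1-\beta}2)-\eta)n$, then $\rho(XM)\le e^{-cd}$. (b) If each state takes at most $Q$ values, then $\rho(XM)\le\rho(f(X))+e^{-cd}$ for every $f$ with at least $m+2\eta n$ output bits.}

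\begin{proof}
Fix a matrix for which the conclusion of Lemma~\ref{lem:regular} holds. Let $\Theta=(\theta_i)_{i\in I}$, and let $X_\vartheta$ be $X$ conditioned on $\Theta=\vartheta$. By the Markov property, the blocks of $X_\vartheta$ are independent.

For $i\in T$, the distribution of $\theta_i$ given all other states depends only on its two neighbors. Averaging shows that $x_i$ has bias at most $\beta$ given $\Theta$ and any set of other bits. By the chain rules for probability and entropy, for almost every $\vartheta$ the source $X_\vartheta$ is regular and
$$H(X_\vartheta)\ge|T|\,h\big(\tfrac{1-\beta}2\big)\ge nh\big(\tfrac{1-\beta}2\big)-\eta n/4.$$
Part (a) follows from Lemma~\ref{lem:regular} and convexity.

For (b), call $\vartheta$ \emph{poor} if $H(X_\vartheta)<m+\eta n/4$. The same argument gives
$$\rho(XM)\le P[\Theta\text{ is poor}]+e^{-\Omega(d)}.$$
Given $\Theta=\vartheta$, the variable $-\log_2P_{X_\vartheta}(X)$ is a sum of at most $n$ independent terms in $[0,\ell\log_2\frac2{1-\beta}]$. If $\vartheta$ is poor, Hoeffding's inequality shows that $P_{X_\vartheta}(X)>2^{-m-\eta n/2}$, except with conditional probability $e^{-\Omega(n)}$. Also, $\Theta$ has at most $2^{\eta n/4}$ values. Hence $P_\Theta(\Theta)\ge2^{-\eta n/2}$, except with probability at most $2^{-\eta n/4}$. When both inequalities hold, $P_X(X)>2^{-m-\eta n}$. Therefore
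$$P[\Theta\text{ is poor}]\le\pi_X(m+\eta n)+e^{-\Omega(n)}.$$
Finally, (\ref{eq:converse}) gives $\pi_X(m+\eta n)\le\rho(f(X))+2^{-\eta n}$.
\end{proof}

\section{Bit-Fixing Sources}
\label{sec:fix}

An oblivious bit-fixing source is an independent source in which each bit is uniform or constant. We first record two standard obstructions. The first uses the connection between linear extractors and minimum distance, due to Chor et al.\ \cite{Chor}.

\begin{Lemma}\label{lem:impossible}
(i) Suppose that at most $m-2$ entries of the profile $b$ are below $1$, and that $\Delta\le(n-m-4)/3$. Then $\rho^*(M)\ge\frac12$ for every $n\times m$ matrix $M$.

(ii) Let $k\le n$, and suppose that the outputs of $f:\{0,1\}^n\to\{0,1\}^m$ depend on at most $w$ inputs on average. There is an oblivious bit-fixing source of entropy at least $k$ on which at least $\min(m,\lfloor(n-k)/w\rfloor)$ outputs are constant.
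\end{Lemma}

\begin{proof}
(i) Choose a set $T$ of $m-2$ positions containing all $i$ with $b_i<1$. There is a two-dimensional space of vectors $u$ with $|Mu^T|_T=0$. At each position, $Mu^T$ equals $1$ for at most two of the three nonzero vectors of this space. So one of them has $|Mu^T|\le\frac23(n-m+2)$. Fix the bits on the support of this $Mu^T$, and leave the others uniform. The source has entropy at least $m+(n-m-4)/3$, and the parity $XMu^T$ is constant.

(ii) For $t\le m$, the $t$ outputs with the fewest inputs depend on at most $tw$ inputs in total. Fix these inputs.
\end{proof}

Part (i) shows that the number $m+\eta n$ in the definition of an admissible profile cannot be lowered to $m-2$. Part (ii) shows that $\Omega(n/w)$ deletions may be needed. We now prove the matching upper bound.

\restate{thm:fix}{Let $d\ge C\ln n$. Each of the following holds with probability at least $1-e^{-cd}$. (a) For every $X$ in a prescribed finite family $\mathcal F$ of sources of min-entropy at least $m+\eta n$, one can delete at most $C(\ln|\mathcal F|)/d$ positions of $XM$ so that the rest has error at most $e^{-cd}$. (b) For every independent $X$ with $H(X)\ge m+\eta n$, at most $C/p$ deletions suffice.}

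\begin{proof}
(a) Put $\kappa=\kappa(\eta n)=\eta d/\ln(6/\eta)$. We may assume that $\kappa\ge8\ln n$. Fix $X$, let $Y=XM$, and reveal the columns in order. Let $J$ be the set of columns kept so far. Let $V$ be the sum of two copies of $X$ that share the value of $Y_J$ and are conditionally independent given it. For every $x'$,
\begin{align*}
P[V=x']&\le\sum_yP[Y_J=y]\max_xP[X=x\mid Y_J=y]\\
&\le2^{|J|}\,2^{-m-\eta n}\le2^{-\eta n}.
\end{align*}
For the next column $v$, put $\phi=E[(-1)^{X\cdot v}\mid Y_J]$. Then $\widehat V(v)=E[\phi^2]\ge0$. Keep the column if $\widehat V(v)\le e^{-\kappa/2}$, and delete it otherwise.

Keeping a column increases $\rho(Y_J)$ by at most $\frac12E|\phi|\le e^{-\kappa/4}$. The final error is thus at most $me^{-\kappa/4}\le e^{-\kappa/8}$.

By Lemma~\ref{lem:column} and Markov's inequality, each column is deleted with conditional probability at most $e^{-\kappa/2}$. The probability of at least $t$ deletions is therefore at most $m^te^{-\kappa t/2}\le e^{-\kappa t/4}$. Take $t=\lfloor8(\ln|\mathcal F|)/\kappa\rfloor+1$. Except with probability at most $|\mathcal F|e^{-\kappa t/4}\le e^{-\kappa/8}$, every source in $\mathcal F$ needs at most $t-1$ deletions.

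(b) Apply Lemma~\ref{lem:round} with $\Delta=\eta n$ and a constant $N$. Condition each $Z\in\mathcal G$ on the event $P_Z(Z)\le2^{-m-\eta n/2}$. This changes $Z$ by $e^{-\Omega(n)}$ in statistical distance and gives min-entropy at least $m+\eta n/4$. Part (a), with $\eta/4$ in place of $\eta$, covers all these sources with $O(n(\ln N)/d)=O(1/p)$ deletions. Every $X$ in the statement is distributed as $Z+W$ with $Z\in\mathcal G$. Delete the positions chosen for $Z$. Adding the independent vector $WM$ does not increase the error on the remaining positions.
\end{proof}

\begin{table*}
\centering
\caption{Guarantees that one random matrix gives for a whole class, with $\eta n\le m\le(1-\eta)n$ and $d=np$}
\label{tab:summary}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|p{5.2cm}|p{4.3cm}|p{6.5cm}|}
\hline
Class of sources & Density & Output length $m$\\
\hline
Independent, admissible profile $b$, $H(X)\ge k$ & $p\sum_i(1-b_i^2)-\ln m\to\infty$ & $k-O(n(\ln d)/\sqrt d)$; the density condition is necessary\\
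\hline
The same class & $d\ge\sqrt{n\ln n}$ & $k-O(\sqrt{n\ln n})$, with expected error $1/n$\\
\hline
$e^{cnd}$ prescribed sources of min-entropy $k$, plus $(T,\eta)$-noise, $|T|\ge m+\eta n$ & $d\ge C\ln n$ & $k-\eta n$\\
\hline
Hidden Markov, bias at most $\beta<1$ & $d\ge C\ln n$ & $\big(h(\frac{1-\beta}2)-\eta\big)n$\\
\hline
Independent, any biases, $H(X)\ge k$ & $d\ge C\ln n$ & $k-\eta n$, almost uniform outside $O(1/p)$ source-dependent positions\\
\hline
\end{tabular}
\end{table*}

\section{Conclusion}
\label{sec:concl}

At constant output rate, a sparse random matrix is with high probability a deterministic extractor for all independent sources with biases bounded away from $1$ and slightly more Shannon entropy than the output length. The density needed for this has an exact threshold of order $(\ln n)/n$. Table~\ref{tab:summary} lists this result together with those for the other models.

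Two questions remain open. At logarithmic density our margin is $O(n(\ln\ln n)/\sqrt{\ln n})$, and we do not know whether it can be brought close to $\sqrt n$. Also, our matrices are random, so the problem of explicit sparse constructions raised in \cite{ZB} is not settled here.

\end{document}
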